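\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{nosep}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\MM}{\mathbb M}
\newcommand{\EE}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\begin{document}

\title{\textsf{On Carlier's inequality and a nonlinear\\ Kato square root estimate}}
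\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Carlier's inequality bounds the Fitzpatrick gap of a maximally monotone operator from below by a quantity that involves a parameter $\gamma>0$. For a subdifferential, the integral of this quantity against $d\gamma/\gamma$ is twice the Fenchel--Young gap. For a linear elliptic operator in divergence form, bounding the same integral by the energy is the Kato square root problem.

We study this integral for nonlinear operators $-\dv a(x,\nabla u)$ on $\RR^d$ or on the torus. The field $a(x,\xi)$ is measurable in $x$, uniformly Lipschitz and strongly monotone in $\xi$, and zero at $\xi=0$; it need not have a potential. If $D_\xi a$ is $\alpha$-H\"older in $\xi$ with constant $K$, we bound the integral by a multiple of $\int|\nabla u|^2(1+K|\nabla u|^\alpha)^m$, for a structural exponent $m$. The case $K=0$ is the linear Kato estimate. For Lipschitz data of finite energy, we deduce an infinite series form of Carlier's inequality that needs no cyclic monotonicity. Uniform continuity of $D_\xi a$ is not enough: on tori of dimension at least three, the integral can diverge for a scalar operator arbitrarily close to the Laplacian, at a function lying in $W^{1,p}$ for every finite $p$.
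\end{abstract}

\section{Introduction}

Our standing assumptions are as follows. The set $\Omega$ is $\RR^d$ or $\TT^d=\RR^d/\ZZ^d$, and
\begin{equation}
X=L^2(\Omega;\RR^N),\qquad \MM=\RR^{N\times d}.
\end{equation}
The field $a\colon\Omega\times\MM\to\MM$ is measurable in its first variable, and there are $0<\lambda\le\Lambda$ such that, for all $x,\xi,\zeta$,
\begin{equation}\label{e:a}
\begin{gathered}
a(x,0)=0,\qquad |a(x,\xi)-a(x,\zeta)|\le\Lambda|\xi-\zeta|,\\
\big(a(x,\xi)-a(x,\zeta)\big)\cdot(\xi-\zeta)\ge\lambda|\xi-\zeta|^2 .
\end{gathered}
\end{equation}
We abbreviate $a(\cdot,\nabla u)$ to $a(\nabla u)$. The operator
\begin{equation}
Au:=-\dv a(\nabla u),\qquad \dom A:=\{u\in H^1: \dv a(\nabla u)\in X\},
\end{equation}
is maximally monotone on $X$. Write $J_{\gamma A}=(\Id+\gamma A)^{-1}$, and let $F_A$ be the Fitzpatrick function of $A$. At a point $(u,0)$, Carlier's inequality \cite{Carlier} reads
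\begin{equation}\label{e:Carlier}
(\forall\gamma>0)\qquad F_A(u,0)\ge C_{A,\gamma}(u,0):=\frac{\|u-J_{\gamma A}u\|^2}{\gamma}.
\end{equation}
Versions in Banach spaces appear in \cite{CM,Yang}. Bauschke, Singh and Wang \cite{BSW} raised the question of how the Carlier bound behaves as $\gamma\to0^+$ at boundary points of the domain. They also showed that, for subdifferentials, a whole series of Carlier bounds lies below the Fenchel--Young gap. Without a potential, their argument controls finitely many terms at a time.

In our setting, $\dom A$ is dense but need not contain the smooth functions, and both topics lead to the \emph{Carlier integral}
\begin{equation}
\En_A(u):=\int_0^\infty C_{A,\gamma}(u,0)\,\frac{d\gamma}{\gamma}.
\end{equation}
Since $F_A(u,0)$ is comparable to $\|\nabla u\|^2$, asking whether \eqref{e:Carlier} can be integrated amounts to asking whether
\begin{equation}\label{e:Kato}
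\En_A(u)\le c\,\|\nabla u\|^2 .
\end{equation}
Two cases are known. If $A=\partial f$, then De Giorgi's formula for the derivative of the Moreau envelope gives $\En_A(u)=2(f(u)-\inf f)$; see \cite[Section~3.1]{AGS}. If $A$ is linear, then $\En_A(u)$ is comparable to $\|A^{1/2}u\|^2$, and \eqref{e:Kato} is the Kato square root estimate. It was proved by Auscher, Hofmann, Lacey, McIntosh and Tchamitchian \cite{AHLMT}, and for systems in \cite{AHMT}. It does not follow from Hilbert space theory alone \cite{McIntosh}. Nor does the linear theorem apply directly to a nonlinear $A$, because the linearization at $J_{\gamma A}u$ changes with $\gamma$. We know of no earlier result for nonlinear fields that are merely measurable in $x$ and have no potential.

\emph{We prove the following two statements.}
\begin{enumerate}[(1)]
\item \emph{Suppose that $a(x,\cdot)$ is differentiable and that, for some $K\ge0$ and $0<\alpha\le1$, its derivative satisfies}
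\begin{equation}\label{e:H}
|Da(x,\xi)-Da(x,\zeta)|\le K|\xi-\zeta|^\alpha\quad\text{for all }x,\xi,\zeta.
\end{equation}
\emph{Then $\En_A(u)\le c\int|\nabla u|^2(1+K|\nabla u|^\alpha)^m$, where $c$ and $m$ depend only on $d,N,\lambda,\Lambda,\alpha$ (Theorem~\ref{t:main}).}
\item \emph{If \eqref{e:H} is weakened to uniform continuity of $Da$, then $\En_A(u)$ can be infinite for some $u\in\bigcap_{p<\infty}W^{1,p}(\TT^d)$, for every $d\ge3$ and with $N=1$ (Theorem~\ref{t:counter}).}
\end{enumerate}
Both statements carry over to the series of \cite{BSW} and to the square integrability of $\partial_tU$ for the equation $\partial_tU=\dv a(x,\nabla U)$. We do not prove a lower bound for $\En_A$ in terms of the energy.

Section~\ref{s:series} relates the Carlier integral to the series and to the flow. Section~\ref{s:local} reduces (1) to approximation by solutions on dyadic cubes. Section~\ref{s:linear} treats linearized equations through a convex representation of their coefficients. In Section~\ref{s:trees} we linearize repeatedly, at increasing precision, and Section~\ref{s:main} concludes the proof of (1). The counterexample occupies Section~\ref{s:counter}.

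We use \cite{Brezis} for the theory of monotone operators. The symbols $\|\cdot\|$ and $\|\cdot\|_Q$ denote the norms of $L^2(\Omega)$ and $L^2(Q)$, and $(\Phi)_Q$ is the mean of $\Phi$ over $Q$. Constants implicit in $\lesssim$ depend only on $d,N,\lambda,\Lambda,\alpha$.

\section{The Fitzpatrick function and the Carlier series}\label{s:series}

\begin{proposition}\label{p:F}
For $u\in H^1$ we have $\frac\lambda4\|\nabla u\|^2\le F_A(u,0)\le\frac{\Lambda^2}{4\lambda}\|\nabla u\|^2$.
\end{proposition}
\begin{proof}
By definition, $F_A(u,0)=\sup_{v\in\dom A}\int a(\nabla v)\cdot\nabla(u-v)$. The integral is at most $\Lambda\|\nabla v\|\|\nabla u\|-\lambda\|\nabla v\|^2$, which gives the upper bound. The map $v\mapsto v-\dv a(\nabla v)$ is a homeomorphism from $H^1$ onto $H^{-1}$, so $\dom A$ is dense in $H^1$. Letting $v\to u/2$ gives the lower bound.
\end{proof}

Given positive numbers $(\tau_n)_{n\ge1}$, set $u_0:=u$ and $u_n:=J_{\tau_nA}u_{n-1}$. By the duality in \cite[Theorem~4.5]{BSW}, the series $\sum_nC_{A,\tau_n}(u_{n-1},0)$ is the one from \cite[Section~7]{BSW}, formed for $A^{-1}$ at $(0,u)$ with parameters $1/\tau_n$. Let $U(t)$ be the orbit of $u$ under the semigroup generated by $-A$. We read $\int\|U'\|^2$ as $+\infty$ unless $U$ has a square integrable weak derivative. Comparisons between resolvents and orbits like the next one go back to D.~Br\'ezis \cite{DBrezis}.

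\begin{proposition}\label{p:series}
For every $u\in X$,
\begin{equation}
\frac1{16}\En_A(u)\le\int_0^\infty\|U'(t)\|^2dt\le\sup_{(\tau_n)}\sum_{n=1}^\infty C_{A,\tau_n}(u_{n-1},0)\le576\frac{\Lambda^4}{\lambda^4}\En_A(u).
\end{equation}
\end{proposition}
\begin{proof}
For the first inequality we may assume that $U'\in L^2$. Let $v=J_{tA}u$. Monotonicity gives $\frac12\frac{d}{ds}\|U(s)-v\|^2\le-t^{-1}\scal{u-v}{U(s)-v}$. Integration over $[0,t]$ yields $\|u-v\|\le2\sup_{s\le t}\|U(s)-u\|\le2\int_0^t\|U'\|$. Now apply Hardy's inequality.

For the second inequality, take constant steps tending to $0$. The piecewise affine interpolants of $(u_n)$ converge to $U$, and the series is the squared $L^2$ norm of their derivative. Use weak lower semicontinuity.

For the third, put $t_k=\tau_1+\dots+\tau_k$, $g_k=Au_k=(u_{k-1}-u_k)/\tau_k$ and $y_k=\|g_k\|$. For $k\ge2$, \eqref{e:a} gives
\begin{equation}\label{e:dec}
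\lambda\tau_k\|\nabla g_k\|^2\le\scal{g_{k-1}-g_k}{g_k}\le y_k(y_{k-1}-y_k),
\end{equation}
so $(y_k)$ is nonincreasing. Fix $n$, and let $v=J_{t_nA}u$ and $y=\|Av\|$. We claim that $y_n\le24(\Lambda/\lambda)^2y$.

Since $v=J_{\tau_kA}(v+\tau_kAv)$, we have $\|u_k-v\|\le2t_ny$ for $0\le k\le n$, and hence $y_k\le4t_ny/\tau_k$. We may therefore assume that $y_n>2y>0$. For $2\le k\le n$,
\[
\tfrac12y_k^2\le\scal{g_k-Av}{g_k}\le\Lambda\|\nabla(u_k-v)\|\|\nabla g_k\|,\qquad
\lambda\|\nabla(u_k-v)\|^2\le3t_nyy_k .
\]
With \eqref{e:dec}, this gives $y_k+\tau_ky_k^2/D\le y_{k-1}$, where $D=12(\Lambda/\lambda)^2t_ny$. We show by induction that $y_k\le2D/t_k$. If $\tau_k\ge t_k/2$, which covers $k=1$, this follows from $y_k\le4t_ny/\tau_k$. Otherwise, $y_k>2D/t_k$ would force $y_{k-1}>(2D/t_k)(1+2\tau_k/t_k)\ge2D/t_{k-1}$. The case $k=n$ is the claim.

Finally, the series equals $\sum_n\tau_ny_n^2$, and $\En_A(u)$ is the integral of the nonincreasing function $t\mapsto\|AJ_{tA}u\|^2$.
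\end{proof}

\section{Localization of the Carlier bound}\label{s:local}

From here to the end of Section~\ref{s:main}, we fix $u\in H^1(\Omega;\RR^N)$. A \emph{solution} in a cube $Q$ is a function $v\in H^1(Q)$ with $\dv a(\nabla v)=0$ in $Q$. By \eqref{e:a}, every coset of $H_0^1(Q)$ contains exactly one solution. Let $\ell(Q)$ be the side length of $Q$, and set
\begin{equation}
\beta(Q):=\ell(Q)^{-1}\inf\{\|u-v\|_Q: v\text{ is a solution in }Q\}.
\end{equation}
With affine functions in place of solutions, these are the coefficients of Dorronsoro \cite{Dorronsoro}. For $t=2^{-j}$ with $j\ge1$, let $\mathcal D_t$ consist of the cubes $z+t(k+(0,1)^d)$ in $\Omega$, where $k\in\ZZ^d$ and $z\in\{0,1/3\}^d$.

\begin{lemma}\textbf{(gluing)}\label{l:glue}
If $t^2\le\gamma\le4t^2$, then $C_{A,\gamma}(u,0)\lesssim\sum_{Q\in\mathcal D_t}\beta(Q)^2$.
\end{lemma}
\begin{proof}
The sets $t\ZZ$ and $1/3+t\ZZ$ are at distance $t/3$. So every point lies in some $Q\in\mathcal D_t$ at distance at least $t/6$ from $\partial Q$. Choose a partition of unity $(\phi_Q)$ such that $\supp\phi_Q\subset Q$ is at distance at least $t/12$ from $\partial Q$ and $|\nabla\phi_Q|\lesssim1/t$.

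Take any numbers $b_Q>\beta(Q)$ with $b^2:=\sum b_Q^2<\infty$, and solutions $v_Q$ with $\|u-v_Q\|_Q\le tb_Q$. Put $v=\sum\phi_Qv_Q$, so that $\|u-v\|\lesssim tb$. By \eqref{e:a}, differences of solutions satisfy Caccioppoli's inequality. Applied to $v_Q-0$, it shows that $v\in H^1$. Applied to $v_Q-v_P$, it gives
\[
\|\nabla(v_Q-v_P)\|_{\supp\phi_P\cap\supp\phi_Q}\lesssim t^{-1}\|v_Q-v_P\|_{P\cap Q}\le b_P+b_Q .
\]
Since $v-v_P=\sum_Q\phi_Q(v_Q-v_P)$ on $P$, we get $\sum_P\|\nabla(v-v_P)\|_{\supp\phi_P}^2\lesssim b^2$. Hence, for $\psi\in H^1$,
\[
\Big|\int a(\nabla v)\cdot\nabla\psi\Big|=\Big|\sum_P\int\big(a(\nabla v)-a(\nabla v_P)\big)\cdot\nabla(\phi_P\psi)\Big|\lesssim b\big(\|\nabla\psi\|+\|\psi\|/t\big).
\]
Test the equation for $J_{\gamma A}u$ with $\psi=J_{\gamma A}u-v$. This yields
\[
\|\psi\|^2+\gamma\lambda\|\nabla\psi\|^2\le\scal{u-v}{\psi}-\gamma\int a(\nabla v)\cdot\nabla\psi\lesssim tb\big(\|\psi\|+t\|\nabla\psi\|\big).
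\]
Thus $\|\psi\|\lesssim tb$, and so $\|u-J_{\gamma A}u\|\lesssim tb$.
\end{proof}

Now fix a unit cube $Q_0$. Until the proof of Theorem~\ref{t:main}, all cubes are dyadic subcubes of $Q_0$. For a square integrable field $\Phi$, put
\begin{equation}
\Delta_P\Phi:=\sum_{P'\text{ child of }P}\big((\Phi)_{P'}-(\Phi)_P\big)1_{P'},\qquad
[\Phi]_Q^2:=\sum_{P\subseteq Q}\frac{\ell(P)}{\ell(Q)}\|\Delta_P\Phi\|^2 .
\end{equation}
Each $[\,\cdot\,]_Q$ is a seminorm. The functions $\Delta_P\Phi$ are orthogonal, so
\begin{equation}\label{e:Bessel}
\sum_{Q\subseteq R}[\Phi]_Q^2\le2\|\Phi\|_R^2 .
\end{equation}
The next estimate is a form of the multiscale Poincar\'e inequality of \cite{AKM}.

\begin{lemma}\label{l:Poincare}
If $v$ is a solution in $Q$, then $\beta(Q)\lesssim|Q|^{1/2}|(\nabla u-\nabla v)_Q|+[\nabla u-\nabla v]_Q$.
\end{lemma}
\begin{proof}
Subtract an affine function from $u-v$ to obtain $w$ with $(w)_Q=0$ and $(\nabla w)_Q=0$. Since constants may be added to $v$, it suffices to show that $\|w\|_Q\lesssim\ell(Q)[\nabla w]_Q$. Let $\phi$ solve the Neumann problem $-\Delta\phi=w$ in $Q$. A cosine expansion gives $\|D^2\phi\|_Q=\|w\|_Q$, and Poincar\'e's inequality gives $\|\Delta_P\nabla\phi\|\lesssim\ell(P)\|D^2\phi\|_P$. By Cauchy--Schwarz,
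\[
\|w\|_Q^2=\sum_{P\subseteq Q}\scal{\Delta_P\nabla w}{\Delta_P\nabla\phi}
\lesssim[\nabla w]_Q\Big(\sum_{P\subseteq Q}\ell(Q)\ell(P)\|D^2\phi\|_P^2\Big)^{1/2}
\lesssim\ell(Q)[\nabla w]_Q\|w\|_Q.\qedhere
\]
\end{proof}

\begin{definition}\textbf{(trees)}
A \emph{tree} is a finite family $S$ of cubes with a member $R$, its \emph{top}, that contains all the others, such that $Q\in S$ and $Q\subseteq P\subseteq R$ imply $P\in S$. We write $|S|:=|R|$ for the volume of the top. The \emph{leaves} of $S$ are the children of members of $S$ that do not belong to $S$. They partition $R$.

A \emph{splitting} of $S$ is a partition of $S$ into trees, called \emph{pieces}. The \emph{successors} of a piece are those of its leaves that belong to $S$. Each successor is the top of another piece, and each top other than $R$ is a successor of exactly one piece.
\end{definition}

For a function $\mu$ on cubes and a family $S$, we write $\mu(S)=\sum_{Q\in S}\mu(Q)$. If $S$ is a tree with top $R$, orthogonality gives
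\begin{equation}\label{e:leaves}
\sum_{L\text{ leaf of }S}|L|\,|(\Phi)_L-(\Phi)_R|^2=\sum_{Q\in S}\|\Delta_Q\Phi\|^2\le\sum_{Q\in S}[\Phi]_Q^2 .
\end{equation}

\begin{lemma}\label{l:jump}
Suppose that $|(\Phi)_Q|\le\rho$ for all $Q$ in a tree $S$. For every splitting of $S$ into pieces $S'$ with tops $R'$,
\[
\sum_{S'}\ \sum_{L\text{ successor of }S'}|L|\,|(\Phi)_L-(\Phi)_{R'}|^2\le2^{d+2}\rho^2|S|.
\]
\end{lemma}
\begin{proof}
Let $\xi_Q=(\Phi)_Q$ for $Q\in S$, and let $\xi_L=0$ for leaves $L$ of $S$. For $Q\in S$, put $e_Q=\sum_{Q'\text{ child of }Q}|Q'|\xi_{Q'}-|Q|\xi_Q$. Then $|e_Q|\le2\rho|Q|$, and $e_Q=0$ unless a child of $Q$ is a leaf of $S$. Hence $\sum_{Q\in S}|e_Q|\le2^{d+1}\rho|S|$. For each piece,
\[
\sum_{L\text{ leaf of }S'}|L||\xi_L-\xi_{R'}|^2=\Big(\sum_{L\text{ leaf of }S'}|L||\xi_L|^2-|R'||\xi_{R'}|^2\Big)-2\xi_{R'}\cdot\sum_{Q\in S'}e_Q .
\]
When we sum over the pieces, the terms in parentheses telescope to a nonpositive number.
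\end{proof}

\section{Linearized equations}\label{s:linear}

A \emph{coefficient} is a measurable field $M$ of linear maps on $\MM$ with $M\xi\cdot\xi\ge\lambda|\xi|^2$ and $|M\xi|\le\Lambda|\xi|$. We represent $M$ by a convex function on $\MM\times\MM$, in the spirit of Fitzpatrick, and minimize its integral over cubes. The resulting subadditive matrices are a standard tool of homogenization theory; see Armstrong and Mourrat \cite{AM} and \cite[Chapter~10]{AKM}.

\begin{lemma}\label{l:linear}
There is $p=p(d,N,\lambda,\Lambda)>2$ with the following property, where $\theta:=1-2/p$. To every coefficient $M$ and cube $Q$ one can assign a number $\mu_M(Q)\ge0$, depending only on $M|_Q$, such that:
\begin{enumerate}[(i)]
\item For every tree $S$ with top $R$, and all coefficients $M,M'$ on $R$,
\[
\mu_M(S)\lesssim|S|,\qquad|\mu_M(S)-\mu_{M'}(S)|\lesssim|S|\,\big(|M-M'|\big)_R^{\theta}.
\]
\item For every cube $R$ and $\xi\in\MM$, there is $f\in H^1(R)$ with $\dv M\nabla f=0$, $(\nabla f)_R=\xi$ and $(|\nabla f|^p)_R\lesssim|\xi|^p$, such that every tree $S$ with top $R$ satisfies
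\[
\sum_{Q\in S}[\nabla f]_Q^2\lesssim|\xi|^2\mu_M(S).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: minimizers give solutions.}
Let $M_+$ and $M_-$ be the symmetric and skew parts of $M$. Define a symmetric map $\mathbf M(x)$ on $\MM\times\MM$ by
\[
\mathbf M(\zeta,g):=(M_+\zeta+M_-h,\;h),\qquad\text{where } h:=M_+^{-1}(g-M_-\zeta).
\]
Its quadratic form is $M_+\zeta\cdot\zeta+M_+h\cdot h$, which is comparable to $|\zeta|^2+|g|^2$. Consider the closed subspace
\[
V(Q):=\nabla H_0^1(Q)\times\big(\nabla H^1(Q)\big)^\perp\subset L^2(Q;\MM\times\MM).
\]
Its elements have mean zero, and extension by zero maps $V(P)$ into $V(Q)$ when $P\subseteq Q$. For $q\in\MM$, let $Y_Q=(\zeta,g)$ minimize $(\mathbf MY\cdot Y)_Q$ over $Y\in(0,q)+V(Q)$. The minimum is $B(Q)q\cdot q$ for a symmetric map $B(Q)$. Jensen's inequality and the competitor $(0,q)$ show that $\Id\lesssim B(Q)\lesssim\Id$.

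The optimality condition $\mathbf MY_Q\perp V(Q)$ says that $M_+\zeta+M_-h$ is divergence free and that $h\in\nabla H^1(Q)$. By polarization, it also gives $B(Q)q\cdot q'=(\mathbf MY_Q)_Q\cdot(0,q')$ for all $q'$, that is, $(h)_Q=B(Q)q$. Therefore $Z_Q:=\zeta+h$ is a gradient, and
\begin{equation}\label{e:Z}
MZ_Q=g+M_+\zeta+M_-h\ \text{ is divergence free},\qquad(Z_Q)_Q=B(Q)q .
\end{equation}

\emph{Step 2: higher integrability.}
We follow Meyers \cite{Meyers}. Let $\Pi$ be the orthogonal projector onto $V(Q)$. Odd and even reflections reduce its two components to periodic Helmholtz projectors, so $\Pi$ is bounded on $L^4$, with a norm independent of $Q$. By interpolation, its norm on $L^p$ tends to $1$ as $p\downarrow2$. For a small structural constant $c>0$, the pointwise norm of $\Id-c\mathbf M$ is bounded by a structural constant less than $1$, and
\[
Y_Q=(0,q)+\Pi(\Id-c\mathbf M)Y_Q .
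\]
For some $p>2$, the right side is thus a contraction on both $L^2$ and $L^p$. Hence $(|Y_Q|^p)_Q\lesssim|q|^p$, and the same holds for $Z_Q$.

Let $B'$ be the matrix associated with $M'$. Use each minimizer as a competitor in the other problem. H\"older's inequality and the boundedness of the coefficients give
\begin{equation}\label{e:Bpert}
|B(Q)-B'(Q)|\lesssim\big(|M-M'|\big)_Q^\theta .
\end{equation}

\emph{Step 3: subadditivity.}
Let $T$ be a tree with top $R$; sums over $L$ run over its leaves. The field $\sum_L1_LY_L$ belongs to $(0,q)+V(R)$. Pythagoras' theorem gives
\[
\sum_L\int_L\mathbf M(Y_L-Y_R)\cdot(Y_L-Y_R)=Dq\cdot q,\qquad D:=\sum_L|L|B(L)-|R|B(R).
\]
So $D\ge0$ and $\sum_L\|Z_L-Z_R\|_L^2\lesssim|q|^2\tr D$. Using the Hilbert--Schmidt norm, define
\[
\delta(Q):=\sum_{Q'\text{ child of }Q}|Q'||B(Q')|^2-|Q||B(Q)|^2 .
\]
Then
\[
\delta(T)=\sum_L|L||B(L)|^2-|R||B(R)|^2=\sum_L|L||B(L)-B(R)|^2+2\tr\big(B(R)D\big).
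\]
Here $\tr(B(R)D)\gtrsim\tr D$. In particular, $\delta(Q)\ge0$ for every $Q$. By \eqref{e:Z},
\[
(Z_R)_L-(Z_R)_R=(Z_R-Z_L)_L+(B(L)-B(R))q .
\]
Hence \eqref{e:leaves} yields
\begin{equation}\label{e:Ztree}
\sum_{P\in T}\|\Delta_PZ_R\|^2\lesssim|q|^2\delta(T).
\end{equation}

\emph{Step 4: conclusion.}
Set $\mu_M(Q):=\sum_{P\subseteq Q}(\ell(P)/\ell(Q))\delta(P)$. For a tree $S$ with top $R$, let $S_i$ be the family of $i$th generation descendants of members of $S$. Then $\mu_M(S)=\sum_{i\ge0}2^{-i}\delta(S_i)$. The sum $\delta(S_i)$ telescopes to the difference of the values of $\sum_P|P||B(P)|^2$ over two partitions of $R$. So (i) follows from the bound on $B$, from \eqref{e:Bpert}, and from the concavity of $s\mapsto s^\theta$.

For (ii), take $q=B(R)^{-1}\xi$ and $\nabla f=Z_R$. Each family $S_0\cup\dots\cup S_i$ is a tree with top $R$, so \eqref{e:Ztree} gives
\[
\sum_{Q\in S}[Z_R]_Q^2=\sum_{i\ge0}2^{-i}\sum_{P\in S_i}\|\Delta_PZ_R\|^2\lesssim|\xi|^2\sum_{i\ge0}2^{-i}\sum_{j\le i}\delta(S_j)=2|\xi|^2\mu_M(S).\qedhere
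\]
\end{proof}

\section{Approximation along trees}\label{s:trees}

\begin{definition}
Let $\rho\ge0$. A \emph{$\rho$-tree} is a pair $(S,v)$, where $S$ is a tree, $v$ is a solution in its top, and $|(\nabla u-\nabla v)_Q|\le\rho$ for every $Q\in S$.
\end{definition}

We decrease $\rho$ by splitting trees. To define a splitting of $S$, it suffices to associate with each $R'\in S$ a tree $S'\subseteq S$ with top $R'$. One then starts at the top of $S$ and repeats the construction at all successors.

The first splitting uses only \eqref{e:a}. It adapts the stopping time argument of \cite{AHLMT}.

\begin{lemma}\textbf{(coarse splitting)}\label{l:coarse}
There is $\kappa=\kappa(\lambda,\Lambda)\in(0,1)$ such that every $\rho$-tree $(S,v)$ with $\rho>0$ splits into $\kappa\rho$-trees $(S',v')$, with tops $R'$, for which
\[
\sum_{S'}|S'|\lesssim|S|\qquad\text{and}\qquad\|\nabla v'-\nabla v\|_{R'}^2\le\rho^2|S'|.
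\]
\end{lemma}
\begin{proof}
Put $s=\lambda^2/\Lambda^2$, choose $\sqrt{1-s}<\kappa'<\kappa<1$, and write $\Phi=\nabla u-\nabla v$. Given $R'\in S$, let $\xi=(\Phi)_{R'}$, and let $v'$ be the solution in $R'$ with boundary values $v(x)+s\xi x$. The field $\Psi=\nabla v'-\nabla v$ has mean $s\xi$, and
\[
\lambda\|\Psi\|_{R'}^2\le\int_{R'}\big(a(\nabla v')-a(\nabla v)\big)\cdot s\xi\le\Lambda s|\xi||R'|^{1/2}\|\Psi\|_{R'} .
\]
Thus $(|\Psi|^2)_{R'}\le s|\xi|^2$, and so $(|\xi-\Psi|^2)_{R'}\le(1-s)\rho^2$.

Let $S'\subseteq S$ be the largest tree with top $R'$ all of whose cubes satisfy
\[
\text{(a)}\ \ |\xi-(\Psi)_Q|\le\kappa'\rho,\qquad\text{(b)}\ \ |(\Phi)_Q-\xi|\le(\kappa-\kappa')\rho .
\]
Both conditions hold at $R'$, and $(S',v')$ is a $\kappa\rho$-tree. The successors of $S'$ that violate (a) are disjoint, so their total volume is at most $(1-s)\kappa'^{-2}|S'|$. By Lemma~\ref{l:jump}, the volumes of the successors that violate (b), taken over all pieces, have sum $\lesssim|S|$. Hence $\big(1-(1-s)\kappa'^{-2}\big)\sum|S'|\lesssim|S|$.
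\end{proof}

The second splitting applies once $\rho$ is small, and it is the heart of the proof. It multiplies $\rho$ by $\varepsilon$ and the total volume by about $\varepsilon^{-2}$, so $\rho^2\sum|S|$ grows by a bounded factor. It also makes $\mu$ small on the new pieces, which makes the next correction small. Linearization by means of Meyers' estimate is used in a related way in \cite{AFK}. For a solution $v$, write $\mu_v:=\mu_M$, where $M=Da(\cdot,\nabla v)$.

\begin{lemma}\textbf{(fine splitting)}\label{l:fine}
Assume \eqref{e:H}. There is $\varepsilon_0\in(0,1/2]$, depending only on $d,N,\lambda,\Lambda,\alpha$, with the following property. Let $(S,v)$ be a $\rho$-tree with $\rho>0$, let $0<\varepsilon\le\varepsilon_0$, and suppose that $(K\rho^\alpha)^\theta\le\varepsilon^2$. Then $(S,v)$ splits into $\varepsilon\rho$-trees $(S',v')$ such that:
\begin{enumerate}[(i)]
\item $\sum_{S'}|S'|\lesssim\varepsilon^{-2}|S|$;
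\item $\sum_{S'}\sum_{Q\in S'}[\nabla v'-\nabla v]_Q^2\lesssim\rho^2\big(\mu_v(S)+\varepsilon^2|S|\big)$;
\item each $(S',v')$ is a $0$-tree or satisfies $\mu_{v'}(S')\lesssim\varepsilon^2|S'|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Phi=\nabla u-\nabla v$, $M=Da(\cdot,\nabla v)$ and $\mu=\mu_v$. Given $R'\in S$, let $\xi=(\Phi)_{R'}$, and take $f$ from Lemma~\ref{l:linear}(ii) for $R'$ and $\xi$. Let $v'$ be the solution in $R'$ for which $z:=v'-v-f\in H_0^1(R')$. Testing the equations for $v'$, $v$ and $f$ with $z$ gives
\[
\lambda\|\nabla z\|_{R'}\le\|a(\nabla v+\nabla f)-a(\nabla v)-M\nabla f\|_{R'} .
\]
The function on the right is bounded by $\min\{2\Lambda,K|\nabla f|^\alpha\}|\nabla f|\lesssim K^\theta|\nabla f|^{1+\alpha\theta}$. Since $2+2\alpha\theta\le p$, we obtain $\|\nabla z\|_{R'}^2\lesssim\varepsilon^4\rho^2|R'|$.

Put $\Psi=\nabla v'-\nabla v=\nabla f+\nabla z$. Then $(\Psi)_{R'}=\xi$ and $(|\Psi|^2)_{R'}\lesssim\rho^2$. By Lemma~\ref{l:linear}(ii) and \eqref{e:Bessel}, every tree $S'$ with top $R'$ satisfies
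\begin{equation}\label{e:cost}
\sum_{Q\in S'}[\Psi]_Q^2\lesssim\rho^2\big(\mu(S')+\varepsilon^4|S'|\big).
\end{equation}
The mean of $|Da(\cdot,\nabla v')-M|$ over $R'$ is $\lesssim K\rho^\alpha$. So Lemma~\ref{l:linear}(i) also gives
\begin{equation}\label{e:munew}
|\mu_{v'}(S')-\mu(S')|\lesssim\varepsilon^2|S'|.
\end{equation}

Now let $S'\subseteq S$ be the largest tree with top $R'$ in which every cube $Q\ne R'$ satisfies
\[
\text{(a)}\ \ |(\Phi-\Psi)_Q|\le\varepsilon\rho,\qquad\text{(b)}\ \ \sum_{Q\subseteq P\subseteq R'}\frac{\mu(P)}{|P|}\le\varepsilon^2 .
\]
Since $(\Phi-\Psi)_{R'}=0$, the pair $(S',v')$ is an $\varepsilon\rho$-tree. If (b) fails at $Q=R'$, then $S'=\{R'\}$ and we have a $0$-tree. Otherwise $\sum_{P\in S'}1_P\,\mu(P)/|P|\le\varepsilon^2$ pointwise, so $\mu(S')\le\varepsilon^2|S'|$. With \eqref{e:munew}, this proves (iii).

It remains to estimate the finite sum $\Sigma:=\sum|S'|$. Each successor $L$ violates (a) or (b). For those that violate (b), multiply the failed inequality by $|L|$ and sum. The successors of one piece are disjoint, so the sum over all pieces satisfies
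\[
\varepsilon^2\sum|L|\le\sum\mu(L)+\sum_{S'}\mu(S')\le2\mu(S).
\]
If $L$ violates (a), then $\varepsilon^2\rho^2\le2|(\Phi)_L-\xi|^2+2|(\Psi)_L-\xi|^2$. By Lemma~\ref{l:jump}, \eqref{e:leaves} and \eqref{e:cost}, these successors satisfy
\[
\varepsilon^2\sum|L|\lesssim|S|+\mu(S)+\varepsilon^4\Sigma .
\]
Because $\mu(S)\lesssim|S|$, we conclude that $\Sigma\lesssim\varepsilon^{-2}|S|+\varepsilon^2\Sigma$. For small $\varepsilon_0$, this is (i). Summing \eqref{e:cost} over the pieces and using (i) gives (ii).
\end{proof}

\begin{proposition}\label{p:tree}
Assume \eqref{e:H}. There is $m\ge1$, depending only on $d,N,\lambda,\Lambda,\alpha$, such that every $\rho$-tree $(S,v)$ with $\rho>0$ satisfies
\begin{equation}\label{e:tree}
\sum_{Q\in S}\beta(Q)^2\lesssim\sum_{Q\in S}[\nabla u-\nabla v]_Q^2+\rho^2(1+K\rho^\alpha)^m|S|.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Case 1: $(K\rho^\alpha)^\theta\le\varepsilon_0^2$.}
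Set $\rho_0=\rho$, $\rho_{k+1}=\varepsilon_k\rho_k$ and $\varepsilon_{k+1}=\varepsilon_k^{1+\alpha\theta/2}$. By induction, $(K\rho_k^\alpha)^\theta\le\varepsilon_k^2$ for all $k$.

At stage $0$, the only active piece is $(S,v)$. To pass from stage $k$ to stage $k+1$, apply Lemma~\ref{l:fine} with $(\rho_k,\varepsilon_k)$ to each active piece. Resulting pieces that are $0$-trees are left unchanged from then on, and the others are active. Let $\Sigma_k$ be the sum of $|S'|$ over the active pieces at stage $k$. Let $v_{k,Q}$ be the solution attached to the piece that contains $Q$ at that stage.

Part (i) of the lemma gives $\rho_k^2\Sigma_k\le c_1^k\rho^2|S|$ for a structural constant $c_1$. Put $\varepsilon_{-1}=1$. The active pieces at stage $k$ satisfy $\mu_{v'}(S')\lesssim\varepsilon_{k-1}^2|S'|$, by (iii) if $k\ge1$ and by Lemma~\ref{l:linear}(i) if $k=0$. So (ii) gives
\[
\sum_{Q\in S}[\nabla v_{k+1,Q}-\nabla v_{k,Q}]_Q^2\lesssim\varepsilon_{k-1}^2\rho_k^2\Sigma_k\le c_1^k\varepsilon_{k-1}^2\rho^2|S|.
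\]
The sequence $(\varepsilon_k)$ decays doubly exponentially, so $\sum_kc_1^{k/2}\varepsilon_{k-1}\lesssim1$. Lemma~\ref{l:Poincare}, applied to $v_{k,Q}$, and Minkowski's inequality now show that
\[
\sum_{Q\in S}\beta(Q)^2\lesssim\rho_k^2\sum_{Q\in S}|Q|+\sum_{Q\in S}[\nabla u-\nabla v]_Q^2+\rho^2|S|,
\]
uniformly in $k$. Since $S$ is finite, the first term vanishes as $k\to\infty$. This gives \eqref{e:tree}, even without the factor $(1+K\rho^\alpha)^m$.

\emph{Case 2: general $\rho$.}
Let $k\ge0$ be the least integer with $(K(\kappa^k\rho)^\alpha)^\theta\le\varepsilon_0^2$. Then $k\lesssim1+\log(1+K\rho^\alpha)$. Apply Lemma~\ref{l:coarse} $k$ times. After $i$ rounds, the sum of $|S'|$ over the pieces is at most $c_2^i|S|$, for a structural constant $c_2\ge2$. With $v_{i,Q}$ defined as before, \eqref{e:Bessel} gives
\[
\sum_{Q\in S}[\nabla v_{i,Q}-\nabla v_{i-1,Q}]_Q^2\le2c_2^i\rho^2|S|.
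\]
Apply Case~1 to the final pieces and use Minkowski's inequality. We obtain \eqref{e:tree} with last term $c_2^k\rho^2|S|$. Finally, $c_2^k\lesssim(1+K\rho^\alpha)^m$ for a suitable $m$.
\end{proof}

\section{The nonlinear Kato estimate}\label{s:main}

\begin{theorem}\textbf{(nonlinear Kato estimate)}\label{t:main}
Suppose that $a$ satisfies \eqref{e:a} and \eqref{e:H}. There are $c$ and $m$, depending only on $d,N,\lambda,\Lambda,\alpha$, such that every $u\in H^1(\Omega;\RR^N)$ satisfies
\begin{equation}\label{e:main}
\int_0^\infty C_{A,\gamma}(u,0)\,\frac{d\gamma}{\gamma}\le c\int_\Omega|\nabla u|^2\big(1+K|\nabla u|^\alpha\big)^m\,dx .
\end{equation}
\end{theorem}
\begin{proof}
We first show that every unit cube $Q_0$ satisfies
\begin{equation}\label{e:betasum}
\sum_{Q\subseteq Q_0}\beta(Q)^2\lesssim\int_{Q_0}|\nabla u|^2(1+K|\nabla u|^\alpha)^m .
\end{equation}
It suffices to sum over finitely many generations of cubes, and we may assume that $(|\nabla u|)_{Q_0}>0$. Let $\rho_j=2^j(|\nabla u|)_{Q_0}$, and let $\mathcal M$ be the dyadic maximal function of $|\nabla u|$ on $Q_0$. Assign to $Q$ the least $j\ge0$ such that $(|\nabla u|)_P\le\rho_j$ whenever $Q\subseteq P\subseteq Q_0$. The cubes with index $j$ form trees $S$ whose tops are disjoint and lie in $\{\mathcal M>\rho_j/2\}$. Each $(S,0)$ is a $\rho_j$-tree. Proposition~\ref{p:tree} and \eqref{e:Bessel} therefore bound the sum by a multiple of
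\[
\|\nabla u\|_{Q_0}^2+\sum_j\rho_j^2(1+K\rho_j^\alpha)^m\,|\{\mathcal M>\rho_j/2\}|\lesssim\int_{Q_0}\big(\mathcal M^2+K^m\mathcal M^{2+\alpha m}\big).
\]
The maximal inequalities in $L^2$ and $L^{2+\alpha m}$ give \eqref{e:betasum}.

Sum \eqref{e:betasum} over the unit cubes of the $2^d$ shifted grids, and use Lemma~\ref{l:glue}. This proves \eqref{e:main} for the integral over $0<\gamma\le1$. On $\TT^d$, the map $\Id-J_{\gamma A}$ is nonexpansive and vanishes on constants. So $\|u-J_{\gamma A}u\|\lesssim\|\nabla u\|$, which handles $\gamma>1$. On $\RR^d$, apply what we have proved to $a(sx,\xi)$ and $u(sx)/s$. The constants $\lambda,\Lambda,K$ are unchanged, and we get \eqref{e:main} for the integral over $0<\gamma\le s^2$. Let $s\to\infty$.
\end{proof}

Linear fields satisfy \eqref{e:H} with $K=0$, and complex scalar coefficients are covered by $N=2$. So Theorem~\ref{t:main} contains the square function estimate of \cite{AHLMT}, which was not used in the proof. For nonlinear fields it gives \eqref{e:Kato} on every set of functions with uniformly bounded gradients.

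\begin{corollary}\textbf{(a series bound without cyclic monotonicity)}\label{c:series}
Assume \eqref{e:a} and \eqref{e:H}, and let $u\in H^1$ have a bounded gradient. For every sequence of positive step sizes,
\begin{equation}
\sum_{n=1}^\infty\frac{\|u_{n-1}-J_{\tau_nA}u_{n-1}\|^2}{\tau_n}\lesssim\big(1+K\|\nabla u\|_\infty^\alpha\big)^mF_A(u,0).
\end{equation}
The same bound holds for $\int_0^\infty\!\int_\Omega|\partial_tU|^2$, where $\partial_tU=\dv a(x,\nabla U)$ and $U(0)=u$.
\end{corollary}
\begin{proof}
Use Theorem~\ref{t:main} together with Propositions~\ref{p:F} and \ref{p:series}.
\end{proof}

\section{A counterexample}\label{s:counter}

The obstruction for $C^1$ fields is that a Lipschitz function can correlate strongly with independent signs placed along a planar random walk. The multiscale test function below is modelled on the lower bound for random matching of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}.

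Give $\TT^{3n}$ its uniform probability measure. For $\omega=(\omega_{i,1},\omega_{i,2},\omega_{i,3})_{i\le n}$, define
\begin{equation}
Y_j:=\sum_{i\le j}(\cos2\pi\omega_{i,1},\cos2\pi\omega_{i,2})\in\RR^2,\qquad\sigma_j:=\cos2\pi\omega_{j,3}.
\end{equation}

\begin{lemma}\label{l:walk}
For every $b>0$ there are $n\ge1$ and a continuous, compactly supported function $H\colon\TT^{3n}\times\RR^2\to\RR$, with continuous $y$-derivatives of all orders, such that
\[
|\nabla_yH|\le1,\qquad\EE\sup_y|H(\omega,y)|^2\le n,\qquad\EE\big[\sigma_jH(\omega,Y_j)\big]\ge b\quad(1\le j\le n).
\]
\end{lemma}
\begin{proof}
In this proof, constants are absolute and $\|\cdot\|_4$ is the norm of $L^4(\TT^{3n})$. Let $r$ be a large integer, and put $n=4^r$, $\rho_k=2^{r-k}$ and $\Gamma=\sum_{k=1}^r1/k$. Choose a smooth $\psi\ge0$ on $\RR^2$ that equals $1$ for $|y|\le1$ and $0$ for $|y|\ge2$. Set
\[
g:=\sum_{k=1}^rg_k,\qquad g_k(y):=\frac1k\sum_{i=1}^n\sigma_i\,\psi\Big(\frac{y-Y_i}{\rho_k}\Big).
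\]

\emph{Step 1: size of $g_k$.}
Apply the Berry--Esseen theorem to the two independent coordinates. It shows that an increment $Y_{i+l}-Y_i$ lies in a given disc of radius $\rho\ge1$ with probability $\lesssim\min\{1,\rho^2/l\}$. Moreover,
\begin{equation}\label{e:green}
1+\sum_{l=1}^n\min\{1,\rho_k^2/l\}\lesssim k\rho_k^2\qquad(1\le k\le r).
\end{equation}
For a disc $B$ of radius $\rho_k$, let $n(B)$ count the indices $i$ for which $Y_i$ lies in the concentric disc of radius $3\rho_k$. Condition on the walk. The Sobolev embedding $W^{3,4}\subset C^2$, rescaled to $B$, and Khintchine's inequality give
\begin{equation}\label{e:sob}
\EE_\sigma\sup_B\big(|g_k|+\rho_k|\nabla g_k|+\rho_k^2|D^2g_k|\big)^4\lesssim k^{-4}n(B)^2 .
\end{equation}

Fix $j$, and centre $B$ at $Y_j+z$, with $z$ deterministic. Treat the indices on the two sides of $j$ separately. Independence of increments and \eqref{e:green} give $\EE\,n(B)^2\lesssim(k\rho_k^2)^2$. Thus
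\begin{equation}\label{e:localg}
\Big\|\sup_{B(Y_j+z,\rho_k)}\big(|g_k|+\rho_k|\nabla g_k|+\rho_k^2|D^2g_k|\big)\Big\|_4\lesssim\rho_kk^{-1/2}.
\end{equation}
Next, cover the plane by the discs of radius $\rho_k$ centred on $\rho_k\ZZ^2$. The sum of $n(B)^2$ over these discs is $\lesssim\#\{(i,i'):|Y_i-Y_{i'}|\le6\rho_k\}$, and this count has expectation $\lesssim nk\rho_k^2$. So \eqref{e:sob} gives $\|\sup|g_k|\|_4\lesssim2^{-k/2}\sqrt n$, and therefore
\begin{equation}\label{e:globalg}
\EE\sup|g|^2\lesssim n .
\end{equation}

\emph{Step 2: the slope of $g$ at $Y_j$.}
For $l\in\ZZ$ and $1\le k\le r$, define
\[
W_{k,l}:=\rho_l\sup_{B(Y_j,\rho_k)}|D^2g_k|\quad(k\le l),\qquad
W_{k,l}:=\rho_l^{-1}\sup_{B(Y_j,\rho_l)}|g_k|\quad(k>l).
\]
If $\rho_{l+1}<|y-Y_j|\le\rho_l$, then
\[
\frac{|g(y)-g(Y_j)|}{|y-Y_j|}\le\Big|\sum_{k\le l}\nabla g_k(Y_j)\Big|+4\sum_kW_{k,l}.
\]
By \eqref{e:localg}, $\|W_{k,l}\|_4\lesssim2^{-|k-l|/2}k^{-1/2}$; for $k>l$, cover $B(Y_j,\rho_l)$ by $\lesssim4^{k-l}$ discs of radius $\rho_k$. Young's convolution inequality yields
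\[
\EE\sup_l\Big(\sum_kW_{k,l}\Big)^4\le\sum_l\Big(\sum_k\|W_{k,l}\|_4\Big)^4\lesssim\sum_kk^{-2}\lesssim1 .
\]
The vector $\nabla g_k(Y_j)$ involves only those $\sigma_i$ for which $\rho_k<|Y_i-Y_j|<2\rho_k$. Given the walk, these vectors are therefore independent and centred. By Doob's inequality and \eqref{e:localg}, $\EE\sup_l|\sum_{k\le l}\nabla g_k(Y_j)|^2\lesssim\Gamma$. Hence there is an absolute constant $c_0$ such that, with $L=c_0\sqrt\Gamma$, each event
\[
E_j:=\{g(y)\ge g(Y_j)-L|y-Y_j|\text{ for all }y\}
\]
has probability at least $7/8$.

\emph{Step 3: the Lipschitz envelope.}
Let $\tilde g(y)=\inf_z(g(z)+L|y-z|)$. This function is $L$-Lipschitz in $y$, jointly continuous in $(\omega,y)$ and compactly supported. It satisfies $\tilde g\le g$ and $|\tilde g|\le\sup|g|$. On $E_j$ we have $\tilde g(Y_j)=g(Y_j)$.

The shift $\omega_{j,3}\mapsto\omega_{j,3}+1/2$ preserves the measure. It changes the sign of $\sigma_j$ and leaves the walk and the other $\sigma_i$ unchanged. When $\sigma_j>0$, it does not increase $g$ anywhere, so it does not increase $\tilde g$. It lowers $g(Y_j)$ by $2\Gamma\sigma_j$, so on $E_j$ it lowers $\tilde g(Y_j)$ by at least this amount. Consequently,
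\[
\EE[\sigma_j\tilde g(Y_j)]\ge2\Gamma\,\EE\big[\sigma_j^21_{\{\sigma_j>0\}}1_{E_j}\big]\ge2\Gamma\big(\tfrac14-\tfrac18\big)=\Gamma/4 .
\]
Since $\Gamma/L\to\infty$ and $L\to\infty$ as $r\to\infty$, \eqref{e:globalg} shows that a sufficiently fine mollification of $\tilde g/L$ in $y$ has the required properties.
\end{proof}

We transfer this construction to a differential operator by substituting rapidly increasing frequencies for the variables $\omega$. This device is familiar from Bourgain's work on martingale transforms \cite{Bourgain}.

\begin{theorem}\textbf{(failure for $C^1$ fields)}\label{t:counter}
Let $\Omega=\TT^d$ with $d\ge3$, let $N=1$, and let $0<\eta\le1/2$. There is a continuous field $a$ with $a(x,0)=0$, whose derivative $Da$ is uniformly continuous on $\TT^d\times\RR^d$ and satisfies $|Da-\Id|\le\eta$, and there is $u\in\bigcap_{p<\infty}W^{1,p}(\TT^d)$, such that $\En_A(u)=+\infty$.
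\end{theorem}
\begin{proof}
Write $\xi'=(\xi_1,\xi_2)$ and $\nabla'=(\partial_1,\partial_2)$. Let $\mathcal H$ be the Banach space of functions $h\colon\TT^d\times\RR^2\to\RR$ with $h(x,0)=0$ whose gradient $\nabla_yh$ is continuous and vanishes at infinity. Its norm is $\|h\|_{\mathcal H}=\sup|\nabla_yh|$. When $\|h\|_{\mathcal H}<\eta$, the field
\[
a(x,\xi)=\xi+h(x,\xi')e_3
\]
has the stated regularity and satisfies \eqref{e:a} with $\lambda=1/2$. Call its operator $A_h$. Let $\mathcal U$ be the Fr\'echet space of functions in $\bigcap_pW^{1,p}$ that depend only on $(x_1,x_2)$. Smooth functions are dense in $\mathcal U$.

We shall use the following energy estimate. If $w\in H^1$ satisfies $w-\gamma\dv a(\nabla w)=u+\gamma\dv\Phi$, then testing with $w-J_{\gamma A_h}u$ gives
\begin{equation}\label{e:stab}
\|w-J_{\gamma A_h}u\|^2\le\gamma\|\Phi\|^2 .
\end{equation}
In particular, $J_{\gamma A_h}u$ depends continuously on $(h,u)$. By Fatou's lemma, $(h,u)\mapsto\En_{A_h}(u)$ is lower semicontinuous on the Baire space $\{\|h\|_{\mathcal H}<\eta\}\times\mathcal U$. It therefore suffices to show that this function is unbounded in every neighbourhood of every $(h,u)$ with $u$ smooth.

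\emph{Step 1: the perturbation.}
Fix $0<\delta<\eta-\|h\|_{\mathcal H}$ and $b>1$. Take $n$ and $H$ from Lemma~\ref{l:walk}, and put $s=\delta/\sqrt n$. For an integer $\nu\ge2$, define $\omega^\nu\colon\TT^d\to\TT^{3n}$ by
\[
\omega^\nu_i(x)=(\nu^{2i-1}x_1,\ \nu^{2i-1}x_2,\ \nu^{2i}x_3).
\]
For every continuous $\varphi$ on $\TT^d\times\TT^{3n}$,
\begin{equation}\label{e:equi}
\int\varphi(x,\omega^\nu(x))\,dx\to\int\EE\,\varphi(x,\omega)\,dx\qquad\text{as }\nu\to\infty,
\end{equation}
because this holds for characters. Define
\begin{align*}
u_\nu(x)&:=u(x)+\frac s{2\pi}\sum_{i=1}^n\nu^{1-2i}\big(\sin(2\pi\nu^{2i-1}x_1)+\sin(2\pi\nu^{2i-1}x_2)\big),\\
h_\nu(x,y)&:=h(x,y)+\delta s\Big[H\Big(\omega^\nu(x),\frac{y-\nabla'u(x)}s\Big)-H\Big(\omega^\nu(x),-\frac{\nabla'u(x)}s\Big)\Big].
\end{align*}
Then $\|h_\nu-h\|_{\mathcal H}\le\delta$ and $\nabla'u_\nu=\nabla'u+sY_n\circ\omega^\nu$. By \eqref{e:equi} and Khintchine's inequality, $\limsup_\nu\|u_\nu-u\|_{W^{1,p}}\le c_p\delta$, where $c_p$ depends only on $p$. We may choose $\delta$ small first and $b$ large afterwards. So it is enough to prove that
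\begin{equation}\label{e:goal}
\liminf_{\nu\to\infty}\En_{A_{h_\nu}}(u_\nu)\ge\delta^4(b-1)^2/8 .
\end{equation}

\emph{Step 2: an approximate resolvent.}
Fix $j\le n$, and let $\gamma=\gamma_j:=(2\pi\nu^{2j})^{-2}$. Put
\[
P:=\nabla'u+sY_j\circ\omega^\nu,\qquad G:=h_\nu(\cdot,P),\qquad w:=(\Id-\gamma\Delta)^{-1}(u_\nu+\gamma\partial_3G).
\]
Note that $G(x)=\varphi(x,\omega^\nu(x))$, where the continuous function
\[
\varphi(x,\omega)=h\big(x,\nabla'u(x)+sY_j\big)+\delta s\big[H(\omega,Y_j)-H(\omega,-\nabla'u(x)/s)\big]
\]
does not depend on $\nu$.

We claim that $\|\nabla'w-P\|\to0$ as $\nu\to\infty$. The operator $(\Id-\gamma\Delta)^{-1}$ multiplies the $i$th term of $u_\nu-u$ by a factor that tends to $1$ if $i\le j$ and to $0$ if $i>j$. So $\|(\Id-\gamma\Delta)^{-1}\nabla'u_\nu-P\|\to0$.

It remains to show that $\gamma(\Id-\gamma\Delta)^{-1}\nabla'\partial_3G\to0$. At the frequency $k\in\ZZ^d$, the symbol of this multiplier has modulus
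\[
\frac{4\pi^2\gamma|k'||k_3|}{1+4\pi^2\gamma|k|^2}\le1 .
\]
By uniform approximation, we may thus assume that $\varphi$ is a single character. If it does not depend on $\omega$, then $k$ is fixed while $\gamma\to0$. Otherwise, the highest power of $\nu$ in $k$ occurs only in $k'$, when it is odd, or only in $k_3$, when it is even. Then $|k'||k_3|/|k|^2\to0$. This proves the claim.

By the definition of $w$,
\[
w-\gamma\Delta w-\gamma\partial_3\big(h_\nu(\cdot,\nabla'w)\big)=u_\nu+\gamma\partial_3\big(h_\nu(\cdot,P)-h_\nu(\cdot,\nabla'w)\big).
\]
So the claim and \eqref{e:stab} give $\gamma^{-1/2}\|w-J_{\gamma A_{h_\nu}}u_\nu\|\to0$.

\emph{Step 3: the lower bound.}
Let $\phi=\sin(2\pi\nu^{2j}x_3)$. Then $\|\phi\|\le1$, $\phi\perp u_\nu$ and $(\Id-\gamma\Delta)^{-1}\phi=\phi/2$. By \eqref{e:equi},
\[
\gamma^{-1/2}\scal{u_\nu-w}{\phi}=\frac12\int G\cos(2\pi\nu^{2j}x_3)\,dx\ \to\ \frac{\delta s}2\big(\EE[\sigma_jH(\omega,Y_j)]-r_j\big),
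\]
where $r_j:=\int\EE[\sigma_jH(\omega,-\nabla'u(x)/s)]\,dx$. The first term of $\varphi$ contributes nothing, because it does not depend on $\omega_{j,3}$. The $\sigma_j$ are orthogonal, so Bessel's inequality and Lemma~\ref{l:walk} give $\sum_jr_j^2\le n$. Therefore
\[
\liminf_{\nu\to\infty}\sum_{j=1}^nC_{A_{h_\nu},\gamma_j}(u_\nu,0)\ge\frac{\delta^2s^2}4\sum_{j=1}^n(b-|r_j|)_+^2\ge\frac{\delta^4}4(b-1)^2 .
\]
The function $\gamma\mapsto C_{A,\gamma}(u,0)/\gamma$ is the squared norm of the Yosida approximation, so it is nonincreasing. Hence the interval $[\gamma_j/2,\gamma_j]$ contributes at least half of the $j$th term to the Carlier integral. These intervals are disjoint, and \eqref{e:goal} follows.
\end{proof}

\begin{corollary}\textbf{(no finite order of cyclic monotonicity suffices)}
Let $d\ge3$ and $n\ge2$. In Theorem~\ref{t:counter}, we can arrange that $A$ is $n$-cyclically monotone and that its Fitzpatrick function of order $n$ is finite at $(u,0)$. Nevertheless, the sums $\sum_kC_{A,\tau_k}(u_{k-1},0)$ are unbounded as the step sizes vary, and $\int_0^\infty\|U'(t)\|^2dt=+\infty$.
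\end{corollary}
\begin{proof}
Take $\eta\le1/(2n+2)$, and consider a cycle $\xi_0,\dots,\xi_n,\xi_{n+1}=\xi_0$ in $\RR^d$. Since $a(x,\cdot)-\Id$ is $\eta$-Lipschitz,
\[
\sum_{i=0}^na(x,\xi_i)\cdot(\xi_{i+1}-\xi_i)\le-\frac12\sum_{i=0}^n|\xi_{i+1}-\xi_i|^2+\eta\Big(\sum_{i=0}^n|\xi_{i+1}-\xi_i|\Big)^2\le0 .
\]
Integration shows that $A$ is $(n+1)$-cyclically monotone, hence $n$-cyclically monotone. Applying the inequality to $0,\nabla v_1,\dots,\nabla v_{n-1},\nabla u$, with $v_i\in\dom A$, gives $F_{A,n}(u,0)\le\int a(\nabla u)\cdot\nabla u$. The remaining assertions follow from Proposition~\ref{p:series}.
\end{proof}

\begin{remark}
For $d\ge3$, the right side of \eqref{e:main} cannot be replaced by $c\|\nabla u\|^2$, even if $c$ may depend on a fixed $K>0$. Indeed, the construction at $(h,u)=(0,0)$ produces fields that satisfy \eqref{e:H} with some finite constant, and for which $\En_A(u_\nu)/\|\nabla u_\nu\|^2$ is arbitrarily large. Replacing $a$ by $\tau a(x,\xi/\tau)$ and $u_\nu$ by $\tau u_\nu$ preserves this ratio and divides the H\"older constant by $\tau^\alpha$.
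\end{remark}

\begin{remark}
Three questions remain open here. We do not know the least admissible exponent $m$. We do not know whether $\En_A(u)$ bounds $\|\nabla u\|^2$ from above, up to a constant, under the hypotheses of Corollary~\ref{c:series}. Finally, our counterexample uses three independent directions, so it does not cover scalar equations with $d\le2$.
\end{remark}

\end{document}
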